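# HOW MUCH LOCAL ELASTICITY DOES ALIGNMENT REQUIRE? A SHARP LOWER BOUND FOR ONE GRADIENT STEP IN TWO-LAYER NEURAL NETWORKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Training a classifier moves the features of an unseen class (Local Elasticity) and changes their mutual inner products (Alignment). Recent work argues that, after one gradient step on a two-layer network, the two effects emerge under the same condition and grow with train-unseen similarity. We determine how much of this link holds. We work in the proportional regime, with Gaussian classifier heads, a smooth bounded odd activation, a training matrix of norm $O(\sqrt n)$, and a learning rate $1\ll\eta\lesssim\sqrt n$. For non-degenerate Gaussian classes whose mean is not close to any single training point, we prove
$$\text{Elasticity}\ \ge\ \big(6\sqrt2-8-o(1)\big)\,\big|\text{change in Alignment}\big|.$$
The constant is optimal over this family. The bound extends to non-odd activations under a centering condition. Examples show that it cannot be strengthened to a monotone relation. With tanh, the two scores can move in opposite directions. With another explicit activation, similarity, Alignment and Elasticity can rank finitely many classes in any three prescribed orders. Finally, the degree-$l$ polynomial previously used to model Elasticity is monotone in similarity for every activation exactly when $l\le8$.

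## 1 INTRODUCTION

Learned features are often used on classes that were absent from training. Two basic measurements describe what training does to such a class. Local Elasticity (He & Su, 2020), taken at the feature level, records how far its features move. Alignment records how similar they are to one another.

The paper *Emergence of Alignment and Local Elasticity in Two-Layer Neural Networks*, cited below as [EALE], studies both after one gradient step. It replaces the trained feature by a polynomial surrogate and evaluates the two scores on an unseen class $\mathcal N(\mu,\Sigma)$. It concludes that both increase with the **train-unseen similarity** $|\beta^\top\mu|$ and with $\beta^\top\Sigma\beta$, where $\beta$ is the data-label covariance. It leaves open why the two effects occur together and whether the scores concentrate.

We ask *three questions* about this picture. First, how much Elasticity does a given change in Alignment require? Second, must the two scores order classes in the same way, or in the order of similarity? Third, for which learning rates is the surrogate Elasticity monotone? Under the assumptions of section 2, the first has an answer with an optimal constant, the second has a negative answer, and the third has an exact threshold.

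### 1.1 RELATED WORKS

**Conjugate Kernel after One Step** Ba et al. (2022) show that the first gradient is close to rank one, and Moniri et al. (2024) derive polynomial spikes in the feature matrix. Cui et al. (2024) and Dandi et al. (2025) treat the maximal learning rate through a spiked random feature model. Demir & Doğan (2025) consider Gaussian mixtures. Young et al. (2026) treat anisotropic inputs and show that ordinary-power expansions omit variance corrections. Lobo et al. (2026) describe the updated kernel as a distribution shift, and Bhandarkar & Hanin (2026) obtain a kernel update quadratic in the learning rate for deep linear networks. Our Proposition 3.2 follows the viewpoint of this literature, in which the step adds a nearly independent perturbation to each neuron. We need its error to be small relative to the Elasticity, so we retain the part of the gradient outside the spike.

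**Alignment and Local Elasticity** The closest works are [EALE] and Yoo et al. (2025), who study the same Alignment score under the name Cohesion. The Elasticity polynomial also appears in [EGNR, section 5.2]. These works evaluate each score separately on a surrogate. To our knowledge, no sharp comparison of the two scores was known, either for a surrogate or for the network.

**Gaussian Inequalities** Our main tool is related to Gaussian Hardy inequalities (Oleszkiewicz & Pietruska-Pałuba, 2011). Its infinitesimal form compares $\mathbb E[Z\sigma(Z)\sigma'(Z)]$ with $\mathbb E\sigma'(Z)^2$, which are the parallel and perpendicular susceptibilities of Roberts et al. (2022). For odd functions, that form is a rewriting of the classical formula for the lowest odd eigenvalue of the harmonic oscillator. We prove that the same constant holds for perturbations of every size and for all mean-zero functions. The proof uses Mehler's formula and Gebelein's inequality.

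### 1.2 OVERVIEW

Let $F_0$ and $F$ be the feature maps before and after the step. Let $x,x'$ be independent samples of an unseen class.

**Definition 1.1** (Alignment score, [EALE]). $\mathcal A=\mathbb E_{x,x'}[F(x)^\top F(x')]$. The same quantity for $F_0$ is $\mathcal A_0$.

**Definition 1.2** (Elasticity score, [EALE]). $\mathcal E=\mathbb E_x\|F(x)-F_0(x)\|^2$.

[EALE] also averages over the initialization. Our comparisons of these scores hold with high probability for the realized network, and also for the averaged scores when $n$ is large. Put
$$K=1+\frac{3\sqrt2}{4}=2.0606\ldots,\qquad \frac1K=6\sqrt2-8=0.4852\ldots$$

**Theorem 1.3** (Informal version of Theorems 4.1, 4.3 and 5.2). *Under the assumptions of section 2, $|\mathcal A-\mathcal A_0|\le(K+o(1))\mathcal E$. No smaller constant works for all activations. For one fixed activation, the rankings of unseen classes by similarity, Alignment and Elasticity can be prescribed independently.*

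For comparison, Cauchy–Schwarz gives $|\mathcal A-\mathcal A_0|\le2\sqrt{\mathcal A_0\mathcal E}+\mathcal E$. When $\mathcal A_0\asymp n$ and $\mathcal E\asymp\eta^2$, that bound has order $\eta\sqrt n$, while ours has order $\eta^2$.

## 2 PROBLEM STATEMENTS

**Notations** We write $\|\cdot\|$ for the Euclidean or operator norm and $\odot$ for the entrywise product. The constants $C,c>0$ do not depend on $n$. The variables $Z,G$ are independent standard Gaussians, and $w$ is uniform on $\mathbb S^{d-1}$. "With high probability" (w.h.p.) means with probability tending to one.

**Hermite Polynomials** The probabilist's Hermite polynomials are $H_k$, and $c_k=\mathbb E[\sigma(Z)H_k(Z)]/k!$.

### 2.1 PROBLEM SETTINGS

**Proportional Regime** The sample size $n$, input dimension $d$ and width $N$ tend to infinity, with ratios converging in $(0,\infty)$.

**Training Data** The matrix $X\in\mathbb R^{n\times d}$ has rows $x_i$, and the labels are $y\in\{\pm1\}^n$. Both are treated as deterministic. We put $\beta=X^\top y/n$, absorbing the factor $\sqrt N$ of the update into the $\beta$ of [EALE].

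**Network Structure** The columns $w_j$ of $W_0\in\mathbb R^{d\times N}$ are uniform on $\mathbb S^{d-1}$, and the heads are $a_1,a_2\sim\mathcal N(0,I_N/N)$. All of these are independent. The features are $F_0(x)=\sigma(W_0^\top x)$ and $F(x)=\sigma(W^\top x)$.

**Optimization Problem** As in [EALE], $W=W_0-\eta\sqrt N\,\nabla L(W_0)$, where
$$L(W)=\frac1{2n}\Big\|y-\frac{\sigma(XW)a_1}{\sqrt N}\Big\|^2+\frac1{2n}\Big\|y+\frac{\sigma(XW)a_2}{\sqrt N}\Big\|^2 .$$
Define
$$s=\frac{2\eta^2}{N},\qquad g(w)=\frac1n\sum_iy_i\sigma'(w^\top x_i)x_i,\qquad J(w)=\frac1n\sum_iy_i\sigma''(w^\top x_i)x_ix_i^\top,$$
and let $b=\mathbb Eg(w)$ and $\bar J=\mathbb EJ(w)$. For an unseen sample $x$ independent of $w$, let $\nu=\mathbb E(g(w)^\top x)^2$.

**Assumption 2.1** (Activation Function). *The function $\sigma\in C^3$ is fixed and non-constant, and $\sigma,\sigma',\sigma'',\sigma'''$ are bounded.*

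**Assumption 2.2** (Learning Rate). *$\eta\to\infty$ and $\eta\le C\sqrt n$.*

**Assumption 2.3** (Training Data). *$\|X\|\le C\sqrt n$.*

**Assumption 2.4** (Unseen Class). *The class is $\mathcal N(\mu,\Sigma)$, with $\|\Sigma\|\le C$, $\|\mu\|^2/d\to r\ge0$ and $\operatorname{tr}\Sigma/d\to v>0$. Moreover, $\max_i|x_i^\top\mu|=o(n)$ and $\nu\ge c$. We write $q=r+v$.*

**Assumption 2.5** (Centering). *$\mathbb E\sigma(\sqrt qZ)=0$, $\|\mathbb E\sigma(Xw)\|\le C$, and $|\mu^\top\bar J\mu|+|\operatorname{tr}(\Sigma\bar J)|=o(n)$.*

*Remark* 2.6. Assumption 2.3 holds w.h.p. for independent rows with bounded sub-Gaussian vector norm, centered or not (Vershynin, 2018). Assumption 2.2 contains all the rates of [EALE], as well as $\eta\asymp\sqrt n$. The non-degeneracy condition $\nu\ge c$ follows from $b^\top\Sigma b\ge c$.

**Note 2.7** (Centering). *Assumption 2.5 is automatic for odd $\sigma$, since all its left-hand sides vanish.*

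It also holds w.h.p. when $c_0=0$, $q=1$, and the training classes are $\mathcal N(\pm m,I)$ with equal sizes and $\|m\|\le C$, drawn independently of $(\mu,\Sigma)$. Indeed, $|\mathbb E_w\sigma(w^\top x_i)|\le C(1+|\|x_i\|-\sqrt d|)/\sqrt d$. Also $\bar J=\mathbb E\sigma''(Z)\,n^{-1}\sum_iy_ix_ix_i^\top+o_{\mathbb P}(1)$ in operator norm. For $M\in\{\mu\mu^\top,\Sigma\}$, the average $n^{-1}\sum_iy_ix_i^\top Mx_i$ has mean zero and variance $O(n)$.

## 3 ANALYSIS OF THE SCORES IN THE PROPORTIONAL REGIME

We first state a one-dimensional inequality. We then reduce the scores of the trained network to expressions to which it applies.

### 3.1 A GAUSSIAN INEQUALITY

**Lemma 3.1.** *Let $f$ be bounded and measurable with $\mathbb Ef(Z)=0$. For $t\in\mathbb R$, put $D=\mathbb E(f(Z+tG)-f(Z))^2$. Then*
$$-D\ \le\ \mathbb Ef(Z+tG)^2-\mathbb Ef(Z)^2\ \le\ KD,\qquad D\ge\frac{t^2}{1+t^2}\,\mathbb Ef(Z)^2. \tag{1}$$

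Appendix B contains the proof.

### 3.2 THE SCORES AFTER ONE STEP

Let $(U,U')$ be a centered Gaussian pair with variances $q$ and covariance $r$. Take $(U,U'),G,w,x,x'$ independent, and set
$$S=g(w)^\top x,\quad S'=g(w)^\top x',\quad T=\sqrt s\,GS,\quad T'=\sqrt s\,GS',\quad \Lambda=N\min(1,s\nu).$$

**Proposition 3.2.** *Under Assumptions 2.1–2.5,*
$$\begin{aligned}\mathcal A-\mathcal A_0&=N\,\mathbb E\big[\sigma(U+T)\sigma(U'+T')-\sigma(U)\sigma(U')\big]+o(\Lambda),\\ \mathcal E&=N\,\mathbb E\big(\sigma(U+T)-\sigma(U)\big)^2+o(\Lambda),\end{aligned}\tag{2}$$
*with errors in $L^1$ over the initialization. The main term for $\mathcal E$ lies between $c\Lambda$ and $C\Lambda$, and $\nu\asymp1+(b^\top\mu)^2$.*

Thus $\mathcal E$ and $\mathcal A-\mathcal A_0$ both concentrate on the scale of the Elasticity. Appendix C proves the proposition and the following consequence.

**Corollary 3.3.** *If also $s\nu\to0$, then, with $\nu_\mu=\mathbb E(g(w)^\top\mu)^2$,*
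$$\begin{aligned}\mathcal A-\mathcal A_0&=2\eta^2\big[\nu_\mu\,\mathbb E\sigma'(U)\sigma'(U')+\nu\,\mathbb E\sigma''(U)\sigma(U')+o(\nu)\big],\\ \mathcal E&=2\eta^2\big[\nu\,\mathbb E\sigma'(U)^2+o(\nu)\big].\end{aligned}\tag{3}$$
*Here $\nu-\nu_\mu=\mathbb E[g(w)^\top\Sigma g(w)]\le C$.*

## 4 A SHARP LOWER BOUND ON LOCAL ELASTICITY

**Theorem 4.1** (Lower bound). *Under Assumptions 2.1–2.5, for every $\epsilon>0$, w.h.p.*
$$\mathcal E\ \ge\ (6\sqrt2-8-\epsilon)\,|\mathcal A-\mathcal A_0|. \tag{4}$$

*Proof.* See Appendix D.1. □

The constant does not depend on the activation, the training set, the unseen class or the learning rate. Our constructions work for every training set and learning rate of the following kind.

**Condition 4.2** (Condition for the constructions). *$\|X\|\le C\sqrt n$, $\max_i|\|x_i\|^2/d-1|\to0$ and $\|\beta\|\ge c$. The learning rate satisfies $\eta\to\infty$ and $\eta=o(\sqrt n)$.*

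For example, training classes $\mathcal N(\pm m,I)$ with $\|m\|\le C$ meet the data requirements w.h.p. Every activation constructed below is odd, satisfies Assumption 2.1 and has $c_1\ne0$. Bounded $\sigma''$ gives $k!c_k^2\le Ck^{-2}$, so these activations are also admissible in [EALE]. Every constructed class satisfies Assumption 2.4.

**Theorem 4.3** (Sharpness). *For every $\epsilon>0$ there is an odd activation such that, under Condition 4.2, some unseen class satisfies $\mathcal A-\mathcal A_0\ge(K-\epsilon)\mathcal E$ and $\mathcal E\to\infty$ w.h.p. One can take a smooth truncation of*
$$f_*(z)=z\exp\Big(\frac{\sqrt2-1}{2}z^2\Big).$$

*Proof.* See Appendix D.3. □

**Note 4.4** (Role of the Gaussian heads). *Symmetry of the heads does not suffice for Theorem 4.1. If their entries are independent signs $\pm N^{-1/2}$, no positive constant works in (4) for all odd activations (Appendix D.4).*

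## 5 EXAMPLES

We now turn to the second and third questions. The proofs are in Appendix E.

**Opposite Responses with tanh** Additional variance along $\beta$ can raise one score and lower the other.

**Theorem 5.1.** *Let $\sigma=\tanh$ and assume Condition 4.2. There are two unseen classes with a common mean and covariances $I/2$ and $I/2+\beta\beta^\top/\|\beta\|^2$, respectively, such that w.h.p.*
$$\mathcal E^{(2)}\ge\mathcal E^{(1)}+c\eta^2,\qquad \mathcal A^{(2)}\le\mathcal A^{(1)}-c\eta^2 .$$

**Arbitrary Rankings** Let $\ell(z)=\log\log(e+z^2)$ and
$$\sigma_*(z)=\big(3+\cos\ell(z)\big)\tanh z+\cos\big(\sqrt2\,\ell(z)\big)\sin z .$$

**Theorem 5.2.** *Let $\sigma=\sigma_*$ and assume Condition 4.2. Fix $k$ and two orderings of $\{1,\dots,k\}$. There are classes $\mathcal N(\mu_j,I)$, with equal $\|\mu_j\|$ and $0<\beta^\top\mu_1<\dots<\beta^\top\mu_k$, such that w.h.p. their Alignment scores follow the first ordering and their Elasticity scores follow the second. Consecutive scores differ by at least $cN$.*

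[EALE] measures agreement among the three rankings of five classes by Kendall's $W$. Theorem 5.2 realizes the ranks $(1,2,3,4,5)$, $(3,4,5,1,2)$ and $(5,3,1,4,2)$, for which $W=0$.

**The Degree Threshold** For $\eta=\Theta(n^\alpha)$ with $\frac{l-1}{2l}<\alpha<\frac l{2l+2}$, the surrogate of [EALE] and its averaged Elasticity are
$$F_l(x)=F_0(x)+\sum_{k=1}^lc_1^kc_k\eta^k(\beta^\top x)^k(a_1-a_2)^{\odot k},\qquad \mathcal E_l=\mathbb E\|F_l(x)-F_0(x)\|^2 .$$
The score $\mathcal E_l$ depends on the class only through $|\beta^\top\mu|$ and $\beta^\top\Sigma\beta$. Theorem 4.3 of [EALE] asserts that it increases in both.

**Theorem 5.3.** *(i) If $l\le8$, then $\mathcal E_l$ is nondecreasing in $|\beta^\top\mu|$ for every activation. For each $l\ge9$, there is an odd activation for which this fails under Condition 4.2, with $\Sigma=I$ and $n$ large.*

*(ii) If $l\le2$, then $\mathcal E_l$ is nondecreasing in $\beta^\top\Sigma\beta$ for every activation. For each $l\ge3$, there is an odd activation for which this fails under Condition 4.2, with $\|\Sigma\|\le C$ and $n$ large.*

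In terms of the learning rate, the thresholds are $\alpha=4/9$ and $\alpha=1/3$.

## 6 CONCLUSION

In the one-step model studied here, each unit of change in Alignment asymptotically requires at least $6\sqrt2-8$ units of Elasticity, and this constant is optimal. This gives a quantitative reason why Elasticity accompanies Alignment. Agreement of the two scores with each other, or with train-unseen similarity, requires further assumptions on the activation and on the classes being compared.

## A LIMITATIONS AND FUTURE WORKS

The results are asymptotic and concern one step on one hidden layer. Assumption 2.1 excludes ReLU, and Assumption 2.3 excludes training class means of growing norm. The constant $K$ is optimal over activations, and a particular activation may admit a smaller one. Theorem 5.2 uses a non-monotone activation and similarities of order $\sqrt N/\eta$ with very large constants. It limits what follows from the general assumptions, and it does not contradict the experiments of [EALE]. We leave open the best constant for several steps or several layers.

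## B PROOF OF LEMMA 3.1

We may assume $\lambda=t^2>0$. Put $Y=Z+tG$ and
$$P=\mathbb Ef(Y)^2,\qquad Q=\mathbb Ef(Z)^2,\qquad R=\mathbb Ef(Y)f(Z),\qquad D=P+Q-2R.$$
Gebelein's inequality states that square-integrable functions of the two coordinates of a Gaussian pair are, in absolute value, no more correlated than the coordinates. Since $\mathbb Ef(Z)=0$, it gives
$$R\le\sqrt{PQ/(1+\lambda)}. \tag{5}$$
Hence $2R\le P+Q/(1+\lambda)$, that is, $D\ge Q\lambda/(1+\lambda)$. The density of $Y$ is at least $(1+\lambda)^{-1/2}$ times that of $Z$. Therefore $Q-P\le Q\lambda/(1+\lambda)\le D$.

It remains to prove $P-Q\le KD$. This is equivalent to
$$R\le\theta_0P+(1-\theta_0)Q,\qquad \theta_0=\frac{K-1}{2K}=\frac{9-6\sqrt2}{2}=0.25735\ldots \tag{6}$$
We will use the identity $\theta_0^2=9(\theta_0-\frac14)$.

If $\lambda\ge0.31$, then $(1+\lambda)^{-1}<0.764<4\theta_0(1-\theta_0)$. In this case (5) and the AM–GM inequality give (6). From now on, let $0<\lambda\le0.31$.

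**Step 1: a change of weight.** Define
$$\kappa=\theta_0\Big(1+\frac\lambda2\Big),\qquad \theta=(1+\lambda)\kappa,\qquad \gamma=1-\kappa\lambda,\qquad \psi(z)=(2\pi)^{-1/4}f(z)e^{-\gamma z^2/4}.$$
Then $\theta_0\le\kappa\le0.298$ and $\theta_0\le\theta<\frac12$. Norms and inner products in this appendix are those of $L^2(\mathbb R,dz)$. Since $\gamma=\theta/(1+\lambda)+(1-\theta)$, Hölder's inequality gives
$$\|\psi\|^2\le(1+\lambda)^{\theta/2}P^\theta Q^{1-\theta}. \tag{7}$$
Writing out the joint density of $(Y,Z)$ gives $R=\iint\psi(y)k(y,z)\psi(z)\,dy\,dz$, where
$$k(y,z)=\frac1{\sqrt{2\pi\lambda}}\exp\Big(-\frac{B_-y^2-2yz+B_+z^2}{2\lambda}\Big),\qquad B_\pm=1\pm\frac\lambda2+\frac{\kappa\lambda^2}2 .$$
Define $\omega,\tau>0$ by
$$\omega^2=\kappa-\tfrac14+\tfrac14\kappa^2\lambda^2,\qquad \sinh\tau=\lambda\omega .$$
Then $B_-B_+=1+\lambda^2\omega^2=\cosh^2\tau$.

**Step 2: the singular values.** Let $(h_j^\omega)_{j\ge0}$ be the orthonormal Hermite functions with $h_0^\omega\propto e^{-\omega z^2/2}$. The function $h_j^\omega$ has the parity of $j$. Mehler's formula (Szegő, 1975) reads
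$$\sum_{j\ge0}e^{-(j+\frac12)\tau}h_j^\omega(y)h_j^\omega(z)=\sqrt{\frac{\omega}{2\pi\sinh\tau}}\exp\Big(-\omega\,\frac{(y^2+z^2)\cosh\tau-2yz}{2\sinh\tau}\Big).$$
Multiply $y$ by $(B_-/B_+)^{1/4}$ and $z$ by its reciprocal. The normalizing factors cancel, and
$$k(y,z)=\sum_{j\ge0}e^{-(j+\frac12)\tau}h_j^{\omega_-}(y)h_j^{\omega_+}(z),\qquad \omega_\pm=\omega(B_+/B_-)^{\pm1/2}.$$
By Cauchy–Schwarz,
$$R\le\max_\pm\sum_{j\ge0}e^{-(j+\frac12)\tau}\langle\psi,h_j^{\omega_\pm}\rangle^2. \tag{8}$$

**Step 3: the mean-zero condition.** Split $\psi=\psi_o+\psi_e$ into odd and even parts. The odd indices in (8) contribute at most $e^{-3\tau/2}\|\psi_o\|^2$.

The condition $\mathbb Ef(Z)=0$ says that $\psi_e\perp h_0^{\omega_c}$, where $\omega_c=(1+\kappa\lambda)/2\in[0.5,0.55]$. Our parameter ranges give
$$0.085\le\omega\le0.23,\qquad (B_+/B_-)^{1/2}\le1.17,\qquad 0.07\le\omega_\pm\le0.27,\qquad \tau\le0.08 .$$
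Thus $1\le\omega_c/\omega_\pm\le8$, and
$$\langle h_0^{\omega_c},h_0^{\omega_\pm}\rangle^2=\frac{2\sqrt{\omega_c\omega_\pm}}{\omega_c+\omega_\pm}\ge\frac{2\sqrt8}9>0.6 .$$
It follows that $\langle\psi_e,h_0^{\omega_\pm}\rangle^2\le0.4\|\psi_e\|^2$. The even indices therefore contribute at most
$$\big(0.4e^{-\tau/2}+0.6e^{-5\tau/2}\big)\|\psi_e\|^2\le e^{-3\tau/2}\|\psi_e\|^2,$$
because $1\le e^\tau\le3/2$. Together with (7), this proves
$$R\le e^{-3\tau/2}(1+\lambda)^{\theta/2}P^\theta Q^{1-\theta}. \tag{9}$$

**Step 4: the constants.** The weighted AM–GM inequality gives
$$\theta_0P+(1-\theta_0)Q\ge e^{-I}P^\theta Q^{1-\theta},\qquad I=\theta\log\frac\theta{\theta_0}+(1-\theta)\log\frac{1-\theta}{1-\theta_0}.$$
By (9), it suffices to show $3\tau\ge\theta\log(1+\lambda)+2I$.

Since $\theta_0\le\theta<\frac12$, Taylor's theorem gives $2I\le(\theta-\theta_0)^2/(\theta_0(1-\theta_0))$. We also have $\theta-\theta_0=\theta_0\lambda(3+\lambda)/2$ and $(1+\lambda)\log(1+\lambda)\le\lambda+\lambda^2/2$. Hence, for $\lambda\le0.31$,
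$$\frac{\theta\log(1+\lambda)+2I}{\theta_0\lambda}\le\Big(1+\frac\lambda2\Big)^2+\frac{\lambda(3+\lambda)^2}{4(1-\theta_0)}\le1+1.08\lambda+3.69\lambda\le1+4.8\lambda .$$
On the other side, $9\omega^2\ge\theta_0^2+\frac92\theta_0\lambda\ge\theta_0^2(1+17\lambda)$ and $\lambda^2\omega^2\le0.02\lambda$. Since $\tau\ge\tanh\tau$,
$$\Big(\frac{3\tau}{\theta_0\lambda}\Big)^2\ge\frac{9\omega^2}{\theta_0^2(1+\lambda^2\omega^2)}\ge\frac{1+17\lambda}{1+0.02\lambda}\ge1+16.75\lambda\ge(1+4.8\lambda)^2 .$$
The last two steps use $\lambda\le0.31$. This proves (6). □

## C PROOFS FOR SECTION 3.2

We use concentration on the sphere (Vershynin, 2018, section 5.1): if $\phi$ is $L$-Lipschitz, then
$$\operatorname{Var}\phi(w)\le CL^2/d,\qquad \mathbb E(\phi(w)-\mathbb E\phi(w))^4\le CL^4/d^2. \tag{10}$$

**Preliminary bounds.** Assumption 2.3 gives $\|g(w)\|\le C$ and $\|J(w)\|\le C$ for all $w\in\mathbb R^d$. Thus $g(w)^\top\mu$ is $C\sqrt n$-Lipschitz. Given $w$, the variable $S$ is Gaussian with mean $g(w)^\top\mu$ and variance at most $C$. By (10) and $\nu\ge\max(c,(b^\top\mu)^2)$,
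$$\mathbb E(S-b^\top\mu)^4\le C,\qquad \nu\asymp1+(b^\top\mu)^2,\qquad \mathbb ES^4\le C\nu^2. \tag{11}$$
Since $s\le C$, we have $\Lambda\ge c\eta^2$. Hence $\eta=o(\Lambda)$ and $\sqrt\Lambda=o(\Lambda)$.

**Step 1: removing the initial outputs.** Column $j$ of $W$ is exactly $w_j+\sqrt s\,G_jg(w_j)-\chi_j$. Here the $G_j=\sqrt{N/2}\,(a_1-a_2)[j]$ are independent standard Gaussians, and
$$\chi_j^\top x=\frac{\eta}{n\sqrt N}\sum_{h=1}^2a_h[j]\;a_h^\top\sigma(XW_0)^\top v_j,\qquad v_j=\sigma'(Xw_j)\odot Xx .$$
Averaging over the heads gives
$$\mathbb E_a(\chi_j^\top x)^2\le C\eta^2n^{-5}\sum_{k=1}^N\big(\sigma(Xw_k)^\top v_j\big)^2 .$$
The term $k=j$ is at most $Cn\|v_j\|^2$. For $k\ne j$, the function $w_k\mapsto\sigma(Xw_k)^\top v_j$ is $C\sqrt n\|v_j\|$-Lipschitz. By Assumption 2.5, its mean is at most $C\|v_j\|$ in absolute value. By (10), its second moment is at most $C\|v_j\|^2$.

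Since $\mathbb E\|v_j\|^2\le Cn^2$, we obtain $\mathbb E(\chi_j^\top x)^2\le C\eta^2/n^2$. The activation is bounded and Lipschitz. Deleting all the $\chi_j$ therefore changes each score by $O(\eta)=o(\Lambda)$ in $L^1$.

**Step 2: concentration.** After this deletion, $\mathcal A-\mathcal A_0$ and $\mathcal E$ are sums of $N$ i.i.d. terms. Term $j$ is bounded in absolute value by $C\,\mathbb E_x\min(1,|\sqrt s\,G_jg(w_j)^\top x|)$, so its second moment is at most $C\min(1,s\nu)$. Both sums thus have standard deviation $O(\sqrt\Lambda)$.

Their means are the main terms of (2), with $(w^\top x,w^\top x')$ in place of $(U,U')$. It remains to justify this replacement.

**Step 3: decoupling.** Let $M$ be the Gram matrix of $x,x'$. In probability,
$$M/d\to M_\infty=\begin{pmatrix}q&r\\ r&q\end{pmatrix},$$
which is invertible because $v>0$. Condition on $x,x'$, and let $\Pi$ be the projection onto their span.

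Write $w=z/\|z\|$ with $z\sim\mathcal N(0,I_d)$. Then $w=p+\sqrt{1-\|p\|^2}\,\hat z$, where $p=\Pi w$ and $\hat z$ is the direction of $(I-\Pi)z$. Take an independent copy $\tilde p$ of $p$, and set
$$\tilde w=\tilde p+\sqrt{1-\|\tilde p\|^2}\,\hat z,\qquad \binom U{U'}=M_\infty^{1/2}M^{-1/2}\binom{z^\top x}{z^\top x'}.$$
The vector $\tilde w$ is uniform on the sphere. The objects $(U,U')$, $\tilde w$ and $(x,x')$ are independent, and $(w^\top x,w^\top x')=(U,U')+o_{\mathbb P}(1)$. We claim that
$$(g(w)-g(\tilde w))^\top x=o_{\mathbb P}(1), \tag{12}$$
and likewise for $x'$.

Put $m_x=\max_i|x_i^\top x|$. Assumption 2.4 and a Gaussian maximal bound give $m_x=o(n)+O_{\mathbb P}(\sqrt{n\log n})=o_{\mathbb P}(n)$. Also $\|p\|,\|\tilde p\|=O_{\mathbb P}(n^{-1/2})$, and $w-\tilde w=p-\tilde p+O_{\mathbb P}(1/n)$ in norm.

Expand $\sigma'$ to first order. The remainder in (12) is at most
$$\frac Cn\sum_i|x_i^\top x|\,\big(x_i^\top(w-\tilde w)\big)^2\le Cm_x\|w-\tilde w\|^2=o_{\mathbb P}(1).$$
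So the left side of (12) equals $x^\top J(\tilde w)(p-\tilde p)+o_{\mathbb P}(1)$.

For a unit vector $u$, the gradient of $w\mapsto x^\top J(w)u$ is
$$n^{-1}X^\top\big(y\odot\sigma'''(Xw)\odot Xx\odot Xu\big),$$
which has norm at most $Cm_x$. Apply (10) to an orthonormal basis of the range of $\Pi$. This gives $\|\Pi(J(\tilde w)-\bar J)x\|=O_{\mathbb P}(m_x/\sqrt n)$. We may therefore replace $J(\tilde w)$ by $\bar J$, at a cost $O_{\mathbb P}(m_x/n)$.

Finally, $p-\tilde p$ is a combination of $x$ and $x'$ with coefficients $O_{\mathbb P}(1/n)$, since $M_\infty$ is invertible. Moreover,
$$x^\top\bar Jx=\mu^\top\bar J\mu+\operatorname{tr}(\Sigma\bar J)+O_{\mathbb P}(\sqrt n),\qquad x^\top\bar Jx'=\mu^\top\bar J\mu+O_{\mathbb P}(\sqrt n).$$
Both are $o_{\mathbb P}(n)$ by Assumption 2.5. This proves (12).

**Step 4: the relative error.** Let $\Psi(u,u',h,h')$ be either of
$$\mathbb E_G\big[\sigma(u+\sqrt sGh)\sigma(u'+\sqrt sGh')\big]-\sigma(u)\sigma(u'),\qquad \mathbb E_G\big(\sigma(u+\sqrt sGh)-\sigma(u)\big)^2 .$$
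Put $H=|h|+|h'|$. Taylor's theorem and $\mathbb EG=0$ give
$$|\Psi|+\|\nabla_{u,u'}\Psi\|\le C\min(1,sH^2),\qquad \|\nabla_{h,h'}\Psi\|\le C\min(\sqrt s,sH).$$
Since $s\le C$ and $\nu\ge c$, both bounds are at most $C(\Lambda/N)(1+H^2/\nu)$.

Compare $N\Psi/\Lambda$ at the two points
$$\big(w^\top x,\ w^\top x',\ g(w)^\top x,\ g(w)^\top x'\big),\qquad \big(U,\ U',\ g(\tilde w)^\top x,\ g(\tilde w)^\top x'\big).$$
By Step 3 and the gradient bound, the difference tends to zero in probability. By (11), it is bounded in $L^2$. Its mean therefore tends to zero, which proves (2).

**Step 5: the size of the Elasticity.** The upper bound $C\Lambda$ holds because $\sigma$ is bounded and Lipschitz. For the lower bound, apply the last inequality of (1) to $\sigma(\sqrt q\,\cdot)$, conditionally on $S$. It bounds the main term below by $cN\,\mathbb E\min(1,sS^2)$. By (11) and the Paley–Zygmund inequality, $\mathbb P(S^2\ge\nu/2)\ge c$. The main term is thus at least $c\Lambda$. □

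*Proof of Corollary 3.3.* Expand (2) to second order in $T,T'$. The linear terms vanish, and $\mathbb ET^2=s\nu$ and $\mathbb ETT'=s\nu_\mu$. By (11), the remainder is $O(N(s\nu)^{3/2})$. Finally, $Ns=2\eta^2$. □

## D DETAIL OF THE LOWER BOUND

### D.1 PROOF OF THEOREM 4.1

Write $U=V+\xi$ and $U'=V+\xi'$, with independent $V\sim\mathcal N(0,r)$ and $\xi,\xi'\sim\mathcal N(0,v)$. Let $\Delta=\sigma(U+T)-\sigma(U)$, and define $\Delta'$ in the same way. The main terms of (2), divided by $N$, are
$$\mathbb E[\Delta\Delta']+2\,\mathbb E[\sigma(U')\Delta]\qquad\text{and}\qquad\mathbb E\Delta^2 .$$
Given $(V,G,w)$, the variables $\Delta,\Delta'$ are i.i.d. Hence $0\le\mathbb E[\Delta\Delta']\le\mathbb E\Delta^2$.

Put $\bar\sigma(z)=\mathbb E\sigma(z+\xi)$, so that $\mathbb E\bar\sigma(V)=0$. Then
$$2\,\mathbb E[\sigma(U')\Delta]=2\,\mathbb E\big[\bar\sigma(V)\big(\bar\sigma(V+T)-\bar\sigma(V)\big)\big]. \tag{13}$$
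If $r=0$, this is zero. Otherwise, condition on $S$. Then $T$ is a centered Gaussian independent of $V$, and Lemma 3.1 applies to $f=\bar\sigma(\sqrt r\,\cdot)$.

In the notation of Appendix B, the conditional value of (13) is $P-Q-D$, which lies in $[-2D,(K-1)D]$. Jensen's inequality gives $D\le\mathbb E[\Delta^2\mid S]$. Averaging over $S$, we obtain
$$-2\,\mathbb E\Delta^2\ \le\ \mathbb E[\Delta\Delta']+2\,\mathbb E[\sigma(U')\Delta]\ \le\ K\,\mathbb E\Delta^2 .$$
Since $K>2$ and $N\mathbb E\Delta^2\ge c\Lambda$, Proposition 3.2 gives (4), both w.h.p. and for the averaged scores. □

### D.2 THE CLASSES USED IN THE CONSTRUCTIONS

Under Condition 4.2, $s\to0$ and $\mathbb E\sigma'(w^\top x_i)\to c_1$ uniformly in $i$. Since $\|X\|\le C\sqrt n$, this gives $\|b-c_1\beta\|\to0$.

Choose a unit vector $u_\perp$, orthogonal to $\beta$ and $b$, with $\max_i|x_i^\top u_\perp|\le C\sqrt{\log n}$. A uniformly random unit vector in the orthogonal complement has this property w.h.p. We use means
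$$\mu=\delta\,\frac{\beta}{\|\beta\|^2}+\varrho\,u_\perp,\qquad \delta=o(\sqrt n),\qquad \varrho^2/d\to r. \tag{14}$$
They satisfy $\beta^\top\mu=\delta$, $b^\top\mu=(c_1+o(1))\delta$ and $\max_i|x_i^\top\mu|=o(n)$. If $c_1\neq0$ and $\Sigma\succeq cI$, then also $\nu\ge b^\top\Sigma b\ge c$.

For fixed $t$, the choice $\delta=t/(c_1\sqrt s)$ is allowed because $\eta\to\infty$. For this choice, (11) gives
$$\sqrt s\,S\to t\quad\text{in probability}. \tag{15}$$

### D.3 PROOF OF THEOREM 4.3

Fix $r\in(0,1)$ and an odd activation with $c_1\ne0$. Take $\Sigma=(1-r)I$ and $\delta=s^{-1/4}$ in (14). Then $s\nu\to0$, $\nu_\mu\ge(b^\top\mu)^2\to\infty$ and $\nu_\mu/\nu\to1$. By (3), $\mathcal E\to\infty$ and
$$\frac{\mathcal A-\mathcal A_0}{\mathcal E}\ \to\ \frac{\mathbb E\sigma'(U)\sigma'(U')+\mathbb E\sigma''(U)\sigma(U')}{\mathbb E\sigma'(Z)^2}$$
in probability. As $r\uparrow1$, this limit tends to $1+\mathbb E[\sigma\sigma''(Z)]/\mathbb E\sigma'(Z)^2$.

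We evaluate the last ratio at $f_*$. With $a=\sqrt2-1$,
$$f_*'^{\,2}=(1+az^2)^2e^{az^2},\qquad f_*f_*''=(3az^2+a^2z^4)e^{az^2}.$$
Tilting the standard Gaussian by $e^{az^2}$ changes its variance to $1/(1-2a)$. Put $m=a/(1-2a)=1+\sqrt2$. Then
$$\frac{\mathbb E[f_*f_*''(Z)]}{\mathbb Ef_*'(Z)^2}=\frac{3m+3m^2}{1+2m+3m^2}=\frac{12+9\sqrt2}{12+8\sqrt2}=\frac{3\sqrt2}4=K-1 .$$

Now let $\sigma(z)=f_*(z)\phi(z/L)$, where $\phi\ge0$ is smooth, even, compactly supported and equal to one near zero. This activation is odd and satisfies Assumption 2.1, and $c_1=\mathbb E[Z\sigma(Z)]>0$. Since $2a<1$, dominated convergence shows that its ratio tends to $K-1$ as $L\to\infty$. Fix $L$ large, and then fix $r$ close to one. □

### D.4 PROOF OF NOTE 4.4

Steps 1–4 of Appendix C use only the independence, symmetry and moments of the head entries. So (2) holds for sign heads, with $G$ equal to $0,\sqrt2,-\sqrt2$ with probabilities $\frac12,\frac14,\frac14$.

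Take $\sigma(z)=\sin z-\epsilon\sin(z/2)$ with small $\epsilon>0$. Take $r=\frac12$, $\Sigma=I/2$ and $t=\sqrt2\pi$ in (15). In the limit $T=T'\in\{0,\pm2\pi\}$, and $\sigma(z\pm2\pi)=\sin z+\epsilon\sin(z/2)$. Thus
$$\frac{\mathcal A-\mathcal A_0}N\to2\epsilon\,\mathbb E[\sin U\sin(U'/2)]=2\epsilon e^{-5/8}\sinh\tfrac14,\qquad \frac{\mathcal E}N\to2\epsilon^2\,\mathbb E\sin^2(U/2).$$
The ratio of these limits is unbounded as $\epsilon\downarrow0$. □

## E DETAIL OF THE EXAMPLES

### E.1 PROOF OF THEOREM 5.1

Take $\delta=0$ and $r=\frac12$ in (14), and let $u=\beta/\|\beta\|$. The two classes have the same $q$, $r$ and $\nu_\mu$, and both have $\nu\le C$. For the second class, $\nu$ is larger by $\mathbb E(g(w)^\top u)^2\ge(b^\top u)^2\ge c$.

Since $r>0$, the conditional mean $\mathbb E[\tanh U'\mid U]$ has the sign of $U$. The function $\tanh''U$ has the opposite sign. Hence $\mathbb E\sigma''(U)\sigma(U')<0$. By (3), passing to the second class increases $\mathcal E$ and decreases $\mathcal A-\mathcal A_0$, each by at least $c\eta^2$.

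It remains to compare the values of $\mathcal A_0$. A sample of the second class is a sample of the first plus an independent $Zu$. This changes $\mathbb E_x\sigma(w_j^\top x)$ by $O((w_j^\top u)^2)$. The two values of $\mathcal A_0$ therefore differ by $O(N/d)=o(\eta^2)$ in $L^1$. □

### E.2 PROOF OF THEOREM 5.2

The function $\sigma_*$ is odd and satisfies Assumption 2.1. Since $2\tanh z>|\sin z|$ for $z>0$, it has $c_1>0$.

Given constants $0<t_1<\dots<t_k$, take $\delta_j=t_j/(c_1\sqrt s)$ and $\varrho_j=(\delta_k^2-\delta_j^2)^{1/2}/\|\beta\|$ in (14). The means then have a common norm, which is $o(\sqrt d)$. Thus $r=0$, $q=1$ and $\mathbb E\mathcal A_0=o(N)$. By (2) and (15), the two scores of class $j$, divided by $N$, converge in $L^1$ to the values at $t_j$ of
$$\mathsf a(t)=\mathbb E_G\big(\mathbb E_Z\sigma_*(Z+tG)\big)^2,\qquad \mathsf e(t)=\mathbb E\big(\sigma_*(Z+tG)-\sigma_*(Z)\big)^2 .$$

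Let $P_t=3+\cos\ell(t)$ and $Q_t=\cos(\sqrt2\,\ell(t))$. As $t\to\infty$, we have $\ell(Z+tG)-\ell(t)\to0$ almost surely. Therefore
$$\sigma_*(Z+tG)=P_t\operatorname{sgn}G+Q_t\sin(Z+tG)+o(1)\quad\text{in }L^2 .$$
We have $\mathbb E_Z\sin(Z+tG)=e^{-1/2}\sin(tG)$. The Riemann–Lebesgue lemma removes the oscillating terms, and
$$\mathsf a(t)=P_t^2+\frac{Q_t^2}{2e}+o(1),\qquad \mathsf e(t)=P_t^2+\frac{Q_t^2}2+\mathbb E\sigma_*(Z)^2+o(1).$$

By Kronecker's theorem, every tail of the curve $(\ell,\sqrt2\ell)$ is dense modulo $2\pi$. Every point of $[4,16]\times[0,1]$ is therefore a limit point of $(P_t^2,Q_t^2)$. The affine map in the last display is invertible, so the limit points of $(\mathsf a(t),\mathsf e(t))$ contain an open square.

Choose $k$ points of this square whose first and second coordinates follow the two orderings strictly. Then choose $t_1<\dots<t_k$ successively, with $(\mathsf a(t_j),\mathsf e(t_j))$ close enough to the $j$-th point to preserve both orderings. □

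### E.3 PROOF OF THEOREM 5.3

Let $p(z)=\sum_{k=1}^lc_kz^k$ and $\rho(t)=\mathbb Ep(tG)^2$. With $\delta=\beta^\top\mu$ and $\varsigma^2=\beta^\top\Sigma\beta$,
$$\mathcal E_l=N\,\mathbb E\rho\big(c_1\sqrt s\,(\delta+\varsigma Z)\big). \tag{16}$$
The function $\rho$ is even, and Gaussian integration by parts gives
$$t\rho'(t)=\mathbb E\big[(G^2-1)p(tG)^2\big]. \tag{17}$$

We use Gauss–Hermite quadrature (Szegő, 1975). Let $z_i$ be the zeros of $H_m$. There are weights $\pi_i>0$ such that every polynomial $h$ of degree at most $2m$ satisfies
$$\mathbb Eh(G)=\sum_i\pi_ih(z_i)+m!\,h_{2m}, \tag{18}$$
where $h_{2m}$ is the coefficient of $z^{2m}$.

Every odd polynomial $p$ of degree at most $l$ comes from an odd, smooth, compactly supported activation. Indeed, the functionals $\sigma\mapsto c_k$, for odd $k\le l$, are linearly independent on that space of functions.

**Part (i).** We have
$$H_9(z)/z=z^8-36z^6+378z^4-1260z^2+945 .$$
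This decreases on $[0,1]$ and equals $28$ at $z=1$. So every nonzero zero of $H_9$ has modulus greater than one.

Let $l\le8$, and apply (18) with $m=9$ to (17). The node $0$ contributes nothing, since $p(0)=0$. All other terms are nonnegative. Hence $\rho$ is nondecreasing on $[0,\infty)$. Since $|\delta+\varsigma Z|$ is stochastically increasing in $|\delta|$, (16) is nondecreasing in $|\delta|$.

In contrast,
$$H_{11}(z)/z=z^{10}-55z^8+990z^6-6930z^4+17325z^2-10395$$
equals $-10395$ at $0$ and $936$ at $1$. It therefore has a zero $z_*\in(0,1)$. For $l\ge9$, take
$$p(z)=\frac{H_{11}(z)}{z^2-z_*^2}.$$
This polynomial is odd, has degree nine, and has $c_1=p'(0)>0$.

Apply (18) with $m=11$ to (17) at $t=1$. Only the nodes $\pm z_*$ contribute, and $p(\pm z_*)\ne0$ because the zeros of $H_{11}$ are simple. Thus $\rho'(1)<0$. Fix $0<t_1<t_2$ with $\rho(t_1)>\rho(t_2)$. For $\Sigma=I$ and $\delta_j=t_j/(c_1\sqrt s)$, (16) gives $\mathcal E_l/N\to\rho(t_j)$. The more similar class has the smaller score for large $n$.

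**Part (ii).** By the heat equation, the derivative of (16) with respect to $\varsigma^2$ is
$$\tfrac12Nc_1^2s\;\mathbb E\rho''\big(c_1\sqrt s\,(\delta+\varsigma Z)\big).$$
If $l\le2$, then $\rho(t)$ is $c_1^2t^2$ or $c_1^2t^2+3c_2^2t^4$. Both are convex, so the derivative is nonnegative.

If $l\ge3$, take $p(z)=z-z^3$. Then $\rho(t)=t^2-6t^4+15t^6$, and $\rho''(t_0)=-22/25$ at $t_0=\sqrt2/5$. Put $\delta=t_0/\sqrt s$. Since $s\to0$, the derivative is negative for large $n$, uniformly over bounded $\varsigma$. □
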